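\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\A{\mathscr{A}}
\def\X{\mathscr{X}}
\def\F{\mathscr{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Bounded forgetting in quasi-periodic environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns on-line follows the gradient of the loss of the current pattern, and may thereby lose what it has learned on the others. We study dissipative learning dynamics with a nonnegative analytic loss, in environments whose patterns recur with bounded gaps. Our main result is that, above a sharp damping threshold, the sum of the worst-case risk and the kinetic energy can never grow by more than a constant factor. No convexity, nondegeneracy or exact fit of the data is assumed, and the constant is uniform over compact sets of tasks and weights. It follows that learning curves have a bounded number of plateaus. Moreover, once the error is below a threshold, the environmental energy is finite, the weights converge, and the loss on every pattern is $O(t^{-1-\gamma})$ for some $\gamma>0$. The result fails for $C^\infty$ losses.
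\end{abstract}

\section{Introduction}
The theory of batch learning rests on two facts. The energy decreases, and for an analytic risk the {\L}ojasiewicz inequality turns this decrease into convergence of the weights~\cite{Loj,HJ}. In on-line learning the first fact is already lost, because the environment injects energy whenever the pattern changes. Bellettini, Betti and Gori~\cite{BBG} proposed to control this energy by a deterministic hypothesis, quasi-periodicity, in place of statistical assumptions. Their aim was to show that the injected energy is finite, that the weights converge, and that the agent generalizes. Their argument needs the Hessian of the loss of each single pattern to be positive definite. With the square loss, a network with more weights than outputs violates this at every pattern that it fits.

This paper proves on-line counterparts of both facts without that hypothesis. Let $N^2$ be the sum of the largest loss over all patterns and twice the kinetic energy, with an extra term when the environment has a transient. We show that
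\[
N(t_2)\le C\,N(t_1)\qquad\text{for all }t_1\le t_2
\]
as long as the weights stay in a given ball (Theorem~\ref{main}). The constant depends neither on the elapsed time, nor on how small $N(t_1)$ is, nor on the task. Thus the training error measured in one time window bounds the error on every pattern at all later times. From this we obtain a bound on the number of plateaus (Theorem~\ref{plateaus}) and estimates of {\L}ojasiewicz type that hold at every instant (Theorem~\ref{conv}). The patterns may form a continuum and the minima may be arbitrarily singular.

For models that are linear in the weights, recurrence of the input is the classical persistence of excitation~\cite{MN}, and forgetting under cyclic orderings was bounded in~\cite{Evron}. Gradient laws for nonlinear parameterizations are usually analyzed under convexity or monotonicity~\cite{AF,BS}. For stochastic gradient descent with a constant step, rates for the last iterate are known for convex losses~\cite{SK}, and local convergence is known near a nondegenerate manifold of minima or under the Polyak--{\L}ojasiewicz condition~\cite{CE,KK}. General {\L}ojasiewicz landscapes are treated with vanishing steps in~\cite{DK}. We know of no earlier bound on forgetting for general analytic networks.

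The proof constructs a Lyapunov function at every level of the error, apart from a bounded number of critical levels, and then excludes long ascents by an induction on dimension. It uses Mostowski's Lipschitz stratifications~\cite{Mos}, which were brought to subgradient methods in~\cite{LS,CS}. Functions whose gradients are tangent to given subspaces were used by Kirchheim, Kopeck\'a and M\"uller~\cite{KKM} to bound the displacement of products of projections. Our estimate~\eqref{move} follows their idea. Such functions, of class $C^1$, were built on general stratifications in~\cite{DL}. The damping threshold and the quadratic form behind it are those of cocoercive dynamics~\cite{AM}.

Section~\ref{laws} fixes the model and Section~\ref{balance} derives the balance inequalities. The main results are in Section~\ref{quasi}, followed by conclusions in Section~\ref{concl}. The Lyapunov functions are constructed in the Appendix.

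\section{Laws of learning}\label{laws}
Let $V(a,x,w)\ge0$ be real analytic on $\R^l\times\R^d\times\R^m$. Here $w$ is the weight vector and $x$ is a pattern. The \emph{task} $a$ ranges over a compact set $\A$ and collects what is not learned, such as the weights of a teacher or of frozen layers. An example is the square loss between two networks with sigmoid, softplus or GELU units, of any depth. We often omit $a$. Given a measurable environment $x(t)$, $t\ge0$, the weights obey
\begin{equation}\label{ode}
\mu\ddot w+\theta\dot w+V_w(x(t),w)=0,\qquad \mu\ge0,\quad\theta>0 .
\end{equation}
This is the law of~\cite{BBG} with equal masses. The case $\mu=0$ is the on-line gradient flow.

We assume that the environment approaches a compact set $\X$ of patterns:
\[
\dist(x(t),\X)\le\delta(t):=\delta_0(1+t)^{-\kappa},\qquad \delta_0\ge0,\quad\kappa>0 .
\]
The \emph{risk} $F$, the \emph{error level} $N$ and the \emph{cumulative error} of a time interval $I$ are
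\[
F(w)=\max_{x\in\X}V(x,w),\qquad N^2=F(w)+\mu|\dot w|^2+\delta^2,\qquad M(I)=\int_IN^2\,dt .
\]
We fix a closed ball $W\subset\R^m$ and consider solutions while they stay in $W$. Let $\Omega$ be the closed $1$-neighborhood of $W$. Let $L$ be the largest eigenvalue of $V_{ww}$ at the zeros of $V$ in $\A\times\X\times W$, with $L=0$ if there are none. Our standing assumption is
\begin{equation}\label{damp}
\theta^2>\mu L .
\end{equation}
Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the data above and on the environment. They do not depend on the solution, on time or, unless stated, on the task.

If $V_{ww}\le L'$ on the segment from $w$ to $w-V_w/L'$, then $|V_w|^2\le2L'V$, because $V\ge0$ at the end of the segment. The same argument in all variables shows that $\sqrt V$ is locally Lipschitz. By compactness we can also fix $L'>L$ with $\mu L'<\theta^2$ such that $|V_w|^2\le2L'V$ whenever $N\le c$. Eq.~\eqref{ode} now gives
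\begin{equation}\label{harnack}
|V_w|\le C(\sqrt F+\delta),\qquad|\dot w|\le CN,\qquad|\dot N|\le CN .
\end{equation}
Since the velocity is damped and $\delta$ is nonincreasing, also
\begin{equation}\label{velocity}
N(t_2)\le C\Big(N(t_1)+\sup_{[t_1,t_2]}\sqrt{F(w)}\Big).
\end{equation}

Analyticity allows finitely many patterns to stand for all of them.

\begin{lemma}\label{finite}
There are $x_1,\dots,x_J\in\X$ and $\eps_0>0$ with the following properties. Let $\F_0$ consist of the functions $\sqrt{V(a,x_j,\cdot)}$ and the components of $V_x(a,x_j,\cdot)$. Let $w\in\Omega$.
\begin{enumerate}
\item[i.] If $x_j'\in\X$ and $|x_j'-x_j|\le\eps_0$ for all $j$, then $F(w)\le C\max_jV(x_j',w)$.
\item[ii.] Let $\dist(x,\X)\le\delta\le\delta_0$ and $F(w)+\delta^2\le N^2$. Then $|f(w)|\le CN$ for $f\in\F_0$. If these functions are differentiable at $w$, there are numbers $c_f=O(N)$ such that
\[
V_w(x,w)=\sum_{f\in\F_0}c_f\nabla f(w)+O(N^2),\qquad\sum_{f\in\F_0}c_ff(w)=2V(x,w)+O(\delta N).
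\]
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness it suffices to work near one point $(a,w)$. The functions $V(\cdot,x,\cdot)$, $x\in\X$, extend holomorphically to a common neighborhood of this point, where they are uniformly bounded and Lipschitz in $x$. The ring of germs is Noetherian, so the ideal they generate is generated by finitely many $g_j=V(\cdot,x_j,\cdot)$. Cartan's theorem~\cite[II.D, Theorem~2]{GR} provides a smaller polydisc on which every bounded holomorphic $g$ with germ in the ideal equals $\sum c_jg_j$, with $c_j$ holomorphic and $\sup|c_j|\le C\sup|g|$. We take real parts, and bound $\nabla c_j$ by Cauchy's estimates on a still smaller neighborhood.

Put $G=\max_jg_j$. Then $F\le CG$ and $|V(x_j',w)-g_j|\le C\eps_0G\le G/2$ for small $\eps_0$. This proves (i).

For (ii), note that $|V_x|\le C\sqrt V$. Let $\bar x\in\X$ be nearest to $x$. Then
\[
V_w(x,w)=V_w(\bar x,w)+\nabla_w\big[(x-\bar x)\cdot V_x(\bar x,w)\big]+O(\delta^2).
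\]
Write $V(\bar x,\cdot)=\sum c_jf_j^2$ with $f_j=\sqrt{g_j}$. The first term is $\sum2c_jf_j\nabla f_j+O(F)$. Now apply Cartan's theorem to the ideal generated by the components of $V_x$, adding patterns to the list if necessary. Up to $O(\delta\sqrt F)$, the second term becomes a combination of gradients of members of $\F_0$ with coefficients $O(\delta)$. Finally, $V(\bar x,w)=V(x,w)+O(\delta N)$.
\end{proof}

\section{Energy balance}\label{balance}
Let $U=V(x(t),w)+\frac\mu2|\dot w|^2$ be the internal energy. When $x$ is Lipschitz, the balance of~\cite{BBG} reads
\begin{equation}\label{old}
Z+\Delta U=E,\qquad Z=\theta\int|\dot w|^2dt,\qquad E=\int V_x\cdot\dot x\,dt .
\end{equation}
Nothing in this identity bounds the environmental energy $E$, so we look for other balances.

We call a set or a function \emph{definable} if it is globally subanalytic, and use the basic facts about this class~\cite{vdDM}. An \emph{admissible family} is a finite set of definable functions $f(a,w)$, $w\in\Omega$, that are bounded and Lipschitz in $w$, uniformly in a parameter $a$. The family $\F_0$ is admissible, with $a$ in a box containing $\A$. An interior point of $\Omega$ is \emph{regular} for $f$ if $f(a,\cdot)$ is $C^1$ near it. Regular points form a dense open set. The next two statements are proved in the Appendix.

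\begin{theorem}\label{potential}
Let $\F$ be admissible and $\alpha\in\mathbb Q$. There are a constant $C$ and finitely many positive definable functions $b_i(a,\omega)$, $\omega>0$, called \emph{critical levels}, with the following property. Let $s>0$ and
\[
1\le\Lambda\le\min_i|\log(s/b_i(a,\omega))|,\qquad\rho=\omega s^\alpha .
\]
Then there is $\Phi\in C^1(\Omega)$, with $|\nabla\Phi|\le C$ and $\Lip\nabla\Phi\le C\Lambda$, such that
\begin{equation}\label{euler}
\Big|\nabla f(w)\cdot\nabla\Phi(w')-\lambda\big(f(w)+\nabla f(w)\cdot(w'-w)\big)\Big|\le Cr\Big(1+\Big|\log\frac r\sigma\Big|\Big)
\end{equation}
both for $(\sigma,\lambda)=(s,\Lambda)$ and for $(\sigma,\lambda)=(\rho,\alpha\Lambda)$. Here $f\in\F$, $w$ is regular for $f$, $w'\in\Omega$, and $r>0$ is any number with $r\ge|f(w)|+|w'-w|$.
\end{theorem}

If the functions $f$ were affine with a common zero $w^*$, the flow of the gradient of $\frac\Lambda2|w-w^*|^2$ would dilate all of them at the rate $\Lambda$. Theorem~\ref{potential} reproduces this for values of order $s$, and at the same time dilates values of order $\rho$ at the rate $\alpha\Lambda$.

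We say that $u\in C^1(\Omega)$ is \emph{$\eta$-slow} if $|\nabla u|\le\eta$, $\Lip\nabla u\le\eta$, and $|\nabla u\cdot\nabla f|\le\eta|f|$ at the regular points of each $f\in\F_0$.

\begin{lemma}\label{slow}
There are compact sets $K_0,\dots,K_{m-1}\subset\Omega$, depending definably on $a$, and nonnegative $1$-Lipschitz functions $d_{-1}=1,d_0,\dots,d_{m-1}$ on $\Omega$, depending on $a$, such that:
\begin{enumerate}
\item[i.] For every unit vector $v$ and $\eps>0$ there is a $C/\eps$-slow $u$ with $|u(w)-v\cdot w|\le C\eps$.
\item[ii.] If $d_k(w)<r\le c\,d_{k-1}(w)$, there is $p\in K_k$ with $|p-w|<r$ near which $K_k$ is a $C^1$ manifold. For each unit vector $v$ tangent to it at $p$, there is a $C/d_{k-1}(w)$-slow $u$ with $|\nabla u(w)-v|\le Cr/d_{k-1}(w)$.
\item[iii.] $d_{m-1}|\nabla f|\le C|f|$ almost everywhere, for $f\in\F_0$.
\end{enumerate}
\end{lemma}

Put $h=\mu\dot w/\theta$ and $z=w+h$. Then $\theta\dot z=-V_w$ and $\theta\dot h=-V_w-\theta\dot w$. For $I=[t_1,t_2]$ we write $z_i=z(t_i)$.

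\begin{corollary}\label{balances}
Suppose $N\le c$ on $I$. Then
\begin{equation}\label{move}
|z_2-z_1|^2\le CM(I).
\end{equation}
If Lemma~\ref{slow}(ii) applies at $z(t)$ for some $t\in I$, and $P$ is the orthogonal projection onto the tangent space of $K_k$ at $p$, then
\begin{equation}\label{tangent}
|P(z_2-z_1)|\le C\,\frac{M(I)+r^2}{d_{k-1}(z(t))}.
\end{equation}
If $\Phi$ is given by Theorem~\ref{potential} for a family containing $\F_0$, then
\begin{equation}\label{diss}
\frac d{dt}\Big(\Phi(z)+\frac\Lambda2|h|^2\Big)\le-c\Lambda U+CN^2\Big(1+\Big|\log\frac Ns\Big|\Big)+C\Lambda N(\delta+N^2).
\end{equation}
\end{corollary}
\begin{proof}
We estimate scalar products with $V_w$ at regular points. The estimates extend to all $w$ by continuity.

Let $u$ be $\eta$-slow. Lemma~\ref{finite}(ii) and $|h|\le CN$ give $|\nabla u(z)\cdot V_w|\le C\eta N^2$. Hence $|u(z_2)-u(z_1)|\le C\eta M(I)$. Lemma~\ref{slow}(i) with $\eps^2=M(I)$ yields~\eqref{move}. The function $u$ of Lemma~\ref{slow}(ii) has gradient $v+O\big((r+\sqrt{M(I)})/d_{k-1}\big)$ on the segment $[z_1,z_2]$. This yields~\eqref{tangent}.

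Next apply~\eqref{euler} with $w'=z$, $r=CN$ and $\sigma=s$, multiply by $c_f$ and sum. As $|\nabla\Phi|\le C$, we get $\nabla\Phi(z)\cdot V_w=\Lambda(2V+V_w\cdot h)$ up to errors of the size allowed in~\eqref{diss}. Up to the same errors, $\theta$ times the left side of~\eqref{diss} equals
\[
-\Lambda\Big(2V+\frac{2\mu}\theta V_w\cdot\dot w+\mu|\dot w|^2\Big)\le-2\Lambda\Big(1-\frac{\sqrt{\mu L'}}\theta\Big)U.\qedhere
\]
\end{proof}

\section{Quasi-periodic environments}\label{quasi}
Inequality~\eqref{diss} dissipates only the loss of the current pattern, whereas its errors involve all patterns. Recurrence closes this gap.

\begin{definition}
The environment is \emph{recurrent} if for every $\eps>0$ there are $T_0,\eta_0>0$ such that, in every time interval of length $T_0$, $x(t)$ spends time at least $\eta_0$ within distance $\eps$ of each point of $\X$.
\end{definition}

Almost periodic signals are recurrent, with $\X$ the closure of their range and $\delta_0=0$. So is a finite training set presented in epochs, in any order within each epoch.

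In~\cite{BBG} an environment is quasi-periodic of order $p$ if $|x(t)-x(\gamma(t))|\le C(1+t)^{-p}$, where $\gamma(t)>t$ and $\gamma'>1$. Suppose that $x$ is Lipschitz, that $p>1$, and that the pseudo-period $\gamma(t)-t$ is bounded. The iterates satisfy $\gamma^n(t)\ge t+n\gamma(0)$. Hence $x\circ\gamma^n$ converges uniformly to a function $x_\infty$ with $x_\infty\circ\gamma=x_\infty$ and $|x-x_\infty|\le C(1+t)^{1-p}$. This function maps every interval $[t,\gamma(t)]$ onto the same compact set $\X$. The environment is therefore recurrent, with $\kappa=p-1$.

From now on the environment is recurrent, and $T_0$ corresponds to $\eps=\eps_0/2$.

\begin{lemma}\label{window}
An interval $I$ of length $T_0$ satisfies $M(I)\le C\int_I(U+\delta^2)\,dt$. Moreover, let $\Phi$ be as in~\eqref{diss} and let $I=[t_1,t_2]$ be any interval on which
\begin{equation}\label{narrow}
N\le c,\qquad\delta\le cN,\qquad1+|\log(N/s)|\le c\Lambda .
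\end{equation}
If the constant $c$ in~\eqref{narrow} is small enough, then
\begin{equation}\label{master}
c\,M(I)\le\frac{\Phi(z_1)-\Phi(z_2)}\Lambda+CN(t_1)^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $|\dot w|^2\le CU$, also when $\mu=0$. So $|w(t)-w(t')|^2\le C\int_IU$ on an interval of length $T_0$. For each $j$, recurrence gives a time $t_j'\in I$ at which $|x-x_j|\le\eps_0/2$ and $U+\delta^2\le C\int_I(U+\delta^2)$. Apply Lemma~\ref{finite}(i) to the points of $\X$ nearest to the $x(t_j')$. Since $\sqrt V$ is Lipschitz, we obtain $F(w(t))\le C\int_I(U+\delta^2)$ throughout $I$. This proves the first claim.

Split a general interval into windows of length $T_0$ and a shorter initial part. By~\eqref{harnack}, $M(I)\le C\int_I(U+\delta^2)+CN(t_1)^2$. Now integrate~\eqref{diss}, divide by $\Lambda$, and absorb the errors by~\eqref{narrow}.
\end{proof}

\begin{theorem}[Bounded forgetting]\label{main}
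There is a constant $C$ such that, for every task $a\in\A$ and every solution of~\eqref{ode} that stays in $W$ during $[t_1,t_2]$,
\[
N(t_2)\le C\,N(t_1).
\]
In particular, if $t_2\ge t_1+T_0$,
\[
\max_{x\in\X}V(x,w(t_2))\le C\int_{t_1}^{t_1+T_0}(U+\delta^2)\,dt .
\]
\end{theorem}
\begin{proof}
The second bound follows from the first, Lemma~\ref{window} and~\eqref{harnack}.

An \emph{ascent} is an interval $[t_1,t_2]$, for some task and some solution in $W$, on which $0<N(t_1)\le N\le N(t_2)$. Its \emph{height} is $\log(N(t_2)/N(t_1))$. Any two levels in its range are joined by a sub-ascent: stop at the first visit to the upper level, and start at the last earlier visit to the lower one. By~\eqref{harnack}, an ascent $I$ of height at least $1$ satisfies $N(t_2)^2\le CM(I)$.

Suppose the theorem is false. Then there is a sequence of ascents whose heights tend to infinity. Their top levels are bounded by~\eqref{velocity}. Keeping the middle third of each height, we may assume that $N\to0$ and $\delta/N\to0$ uniformly on them. Call such a sequence \emph{steep}. All limits below are taken along it. We prove by induction on $k=-1,\dots,m-1$:
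\begin{center}
$(\mathrm C_k)$\quad there is a steep sequence of ascents $I$ with $\sqrt{M(I)}=o(d_k(z_1))$.
\end{center}
By~\eqref{move}, $d_k(z)$ is then constant on $I$ up to a factor $1+o(1)$.

Statement $(\mathrm C_{m-1})$ is absurd. It confines $w$ to a ball of radius $o(d_{m-1})$. By Lemma~\ref{slow}(iii) and Lemma~\ref{finite}(i), $F$ varies by a bounded factor on this ball, and then~\eqref{velocity} bounds the height. So the induction will finish the proof.

To prove $(\mathrm C_{-1})$, apply Theorem~\ref{potential} to $\F_0$ with $\alpha=0$ and $\omega=1$. The number of critical levels is bounded. We can therefore choose a level $s$ in the range of $I$ whose logarithmic distance $\Lambda$ from them and from the ends of the range tends to infinity. On a sub-ascent from $s$ to $se^{\sqrt\Lambda}$, inequality~\eqref{master} gives $M\le C/\Lambda+Cs^2\to0$.

Now let $I$ satisfy $(\mathrm C_{k-1})$ and suppose that $(\mathrm C_k)$ fails. Then there is $H\ge1$ such that, far enough along the sequence, every sub-ascent $J\subset I$ of height at least $H$ satisfies
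\begin{equation}\label{near}
d_k(z)\le C\sqrt{M(J)}\quad\text{on }J .
\end{equation}
Indeed this holds at the start of $J$, and it extends to $J$ by~\eqref{move}. We reach a contradiction in three steps.

\emph{Step 1: a radial balance.} Let $p_0$ be the value of $z$ at the start of $I$, and treat it as a further parameter. Enlarge $\F_0$ by $\dist(\cdot,K_k)$ and by the coordinates of $w-p_0$. Let $\Phi$ be a potential of Theorem~\ref{potential} for this family, with data $(s,\rho,\alpha,\Lambda)$. Applied to the coordinates, \eqref{euler} gives $\nabla\Phi(p_0)=0$. Hence
\begin{equation}\label{smallgrad}
|\nabla\Phi|\le C\Lambda\sqrt{M(I)}=o(\Lambda\,d_{k-1}(p_0))
\end{equation}
on the convex hull of $z(I)$.

Let $J=[t_1,t_2]\subset I$ be any interval that satisfies~\eqref{narrow} and $M(J)\asymp\rho^2$. Suppose that $d_k(z(t))<r\le C\rho$ for some $t\in J$. As $\rho=o(d_{k-1})$, Lemma~\ref{slow}(ii) gives a point $p$ within distance $r$ of $z(t)$, with tangent projection $P$. Every unit normal of $K_k$ at $p$ is a limit of gradients of $\dist(\cdot,K_k)$ at regular points tending to $p$. Thus~\eqref{euler}, with $\sigma=\rho$, gives
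\[
P^\perp\nabla\Phi(y)=\alpha\Lambda P^\perp(y-p)+O(\rho)\qquad\text{for }|y-p|\le C\rho .
\]
Integrate $\nabla\Phi$ along the segment $[z_1,z_2]$. By~\eqref{tangent} and~\eqref{smallgrad}, the tangential part contributes $o(\Lambda\rho^2)$. So~\eqref{master} becomes
\begin{equation}\label{radial}
c\,M(J)\le\frac\alpha2\Big(|P^\perp(z_1-p)|^2-|P^\perp(z_2-p)|^2\Big)+C_1N(t_1)^2+\Big(\frac C\Lambda+o(1)\Big)\rho^2 .
\end{equation}
Here $c$ and $C_1$ are the constants of~\eqref{master}. We increase $H$ so that $C_1N(t_1)^2\le\frac c2M(J)$ on all ascents of height $H$.

\emph{Step 2: sub-ascents obey finitely many power laws.} Let $J$ be a sub-ascent of height $H$ that starts at level $s$, and put $\rho=\sqrt{M(J)}$. Take $\alpha=0$, $\omega=\rho$, and let $\Lambda$ be a large constant. If Theorem~\ref{potential} applied, \eqref{near} and~\eqref{radial} would give a contradiction. Hence $s\asymp b_i(a,p_0,\rho)$ for some $i$.

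Apply the preparation theorem, (T3) in the Appendix, to the $b_i$ as functions of $\rho$. On each cell, either $\rho$ is a function of $(a,p_0)$, or $b_i\asymp g\,|\rho-\vartheta|^\beta$, where $g$ and $\vartheta$ depend only on $(a,p_0)$. Unless $\rho\asymp|\vartheta|$, the factor $|\rho-\vartheta|$ is comparable to $\rho$ or to $|\vartheta|$. Therefore each such $J$ satisfies one of a bounded number of relations
\begin{equation}\label{laws2}
s\asymp\omega\qquad\text{or}\qquad\sqrt{M(J)}\asymp\omega s^\alpha .
\end{equation}
The exponents $\alpha$ lie in a fixed finite subset of $\mathbb Q$, and the coefficients $\omega$ depend only on $(a,p_0)$.

\emph{Step 3: no power law can be followed upwards.} For each relation of the second kind, mark the critical levels of Theorem~\ref{potential} for that pair $(\alpha,\omega)$. Mark also the numbers $\omega$ in the relations of the first kind. The number of marks is bounded. As before, choose a sub-ascent $I'$ of height $\sqrt\Lambda$, with $\Lambda\to\infty$, all of whose levels are at logarithmic distance at least $\Lambda$ from the marks. Then~\eqref{narrow} holds on $I'$ for every $s$ in its range.

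In $I'$ choose more sub-ascents of height $H$ than there are relations, with the ratios of consecutive starting levels tending to infinity. Let each end at the first visit of $I'$ to its top level. Two of them, $J$ at level $s$ and a later $J'$ at level $s'\gg s$, obey the same relation of the second kind. Pass to a subsequence on which $\alpha$ is fixed.

If $\alpha=0$, inequality~\eqref{radial} on $J$ is already a contradiction.

If $\alpha>0$, then $M(J)=o(M(J'))$. Consider the interval that starts with $J$ and has cumulative error $M(J')$. It lies in $I'$. Apply~\eqref{radial} to it at level $s'$, with $\rho=\omega(s')^\alpha$. By~\eqref{near} we can choose $p$ with $|z_1-p|^2\le CM(J)$. Also $N(t_1)^2\le CM(J)$. The right side is at most $o(\rho^2)$, while the left side is comparable to $\rho^2$.

If $\alpha<0$, then $M(J')=o(M(J))$. Consider the interval that ends with $J'$ and has cumulative error $M(J)$. Apply~\eqref{radial} to it at level $s$, with $\rho=\omega s^\alpha$ and $|z_2-p|^2\le CM(J')$. Since $J'$ ends at a first visit, $N(t_1)^2\le N(t_2)^2\le CM(J')$. We get the same contradiction. This proves $(\mathrm C_k)$.
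\end{proof}

\begin{theorem}[Plateaus]\label{plateaus}
Let $\delta_0=0$. There are constants $n$ and $C$, and for each task $n$ levels $b_1,\dots,b_n$, with the following property. If $s\le1/C$ is not within a factor $C$ of any $b_i$, then a solution in $W$ spends a total time of at most $C/s^2$ in the range $s\le N\le2s$.
\end{theorem}
\begin{proof}
Between any two visits to this range we have $N\asymp s$, by Theorem~\ref{main}. Apply Theorem~\ref{potential} with $\alpha=0$, $\omega=1$ and a large constant $\Lambda$. Then~\eqref{master} bounds the cumulative error between the visits by $C$.
\end{proof}

\begin{theorem}[Convergence]\label{conv}
Let $\kappa>1/2$. Fix a task and a compact set $W_0$ in the interior of $W$. There are $\eps>0$, $\beta\in(0,1)$ and $C$ with the following property. If $w(t_0)\in W_0$ and $N(t_0)\le\eps$ at some time $t_0$, then the solution stays in $W$ and converges to a point $\bar w$ with $V(x,\bar w)=0$ for all $x\in\X$. For all $t>t_0$,
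\[
|w(t)-\bar w|^2+\int_t^\infty N^2\le CN(t)^{2\beta},\qquad N(t)^2\le\frac C{(t-t_0)^{1/(1-\beta)}} .
\]
If $x$ is Lipschitz, the environmental energy has a finite limit.
\end{theorem}
\begin{proof}
Constants now depend on the task. Apply Theorem~\ref{potential}, with $\alpha=0$, to $\F_0$ and the coordinates of $w-p$, where $p\in\Omega$ is a parameter. Let $b(p,\rho)$ be the minimum of $1$ and the critical levels, and put
\[
B(\rho)=\inf_{w\in\Omega}\ \sup\{b(p,\rho):p\in\Omega,\ |p-w|\le\rho\}.
\]
This function is definable. It is positive because $\Omega$ has a finite $\rho$-net. Hence $B(\rho)>\rho^\nu$ for some $\nu\ge1$ and all small $\rho$. Fix $\beta>0$ with $\beta\nu<1$ and $2\beta\le2-1/\kappa$.

We claim that $M(I)\le Cs^{2\beta}$ if $N\asymp s$ on $I$ and $s$ is small. The part of $I$ where $\delta>cs$ has length $O(s^{-1/\kappa})$ and contributes $O(s^{2\beta})$. Put $\rho=s^\beta$, and suppose that the remaining part contains an interval with cumulative error $\rho^2$. Choose $p$ within distance $\rho$ of its initial point $z_1$, with $b(p,\rho)\ge s^{\beta\nu}$. Then Theorem~\ref{potential} applies with a large constant $\Lambda$. By~\eqref{euler}, $|\nabla\Phi|\le C\rho$ within distance $O(\rho)$ of $p$. Now~\eqref{move} and~\eqref{master} give $c\rho^2\le C\rho^2/\Lambda+Cs^2$, which is false. The claim follows.

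If $N(t)=0$ the solution is at rest. Otherwise put $s_j=2^{-j}N(t)$, and let $\tau_j$ be the first time from $t$ on at which $N=s_j$. While the solution is in $W$, Theorem~\ref{main} gives $N\asymp s_j$ between $\tau_j$ and $\tau_{j+1}$. This interval thus has cumulative error at most $Cs_j^{2\beta}$ and length at most $Cs_j^{2\beta-2}$. Sum over $j$ and use~\eqref{move}. The weights move by at most $CN(t)^\beta$, so they never leave $W$ if $\eps$ is small. Convergence and the first estimate follow. Summing the lengths, with $t=t_0$, gives the second estimate. Finally $Z\le C\int N^2$ is finite and $U\to0$, so $E$ converges by~\eqref{old}.
\end{proof}

For the environments of~\cite{BBG} with bounded pseudo-period, Theorem~\ref{main} applies when $p>1$ and Theorem~\ref{conv} when $p>3/2$. We now show that the hypotheses are needed.

\begin{theorem}[Sharpness]\label{sharp}\leavevmode
\begin{enumerate}
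\item[i.] Whenever $\theta^2<\mu L$, Theorem~\ref{main} fails for a linear unit in a periodic environment.
\item[ii.] Theorem~\ref{main} fails for a $C^\infty$ square loss in a periodic environment, with $\mu=0$.
\item[iii.] Theorem~\ref{conv} fails in an environment of order $p=3/2$ with bounded pseudo-period.
\item[iv.] If the pseudo-period is unbounded, Theorem~\ref{conv} fails for every order $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $V=\frac L2(x\cdot w)^2$ and $x=(\cos\omega t,\sin\omega t)$. In the frame rotating with $x$, Eq.~\eqref{ode} has constant coefficients. Its characteristic polynomial is
\[
Q(Q+L)+\omega^2(2\mu\lambda+\theta)^2,\qquad Q=\mu(\lambda^2-\omega^2)+\theta\lambda .
\]
At $\lambda=0$ it equals $\omega^2(\theta^2-\mu L+\mu^2\omega^2)$, which is negative for small $\omega$. So there is a positive root.

In the other examples $\mu=0$ and $\theta=1$.

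(ii) Let $w=(u,v)\in\mathbb C\times\R$, $x=e^{it}$ and $V=\frac12|u-\zeta(v)x|^2$. Here $\zeta(v)=e^{-(1-2i)/v}$ for $v>0$, and $\zeta=0$ otherwise. With $u=\zeta xy$ the equations become
\[
\dot v=|\zeta|^2v^{-2}\operatorname{Re}\big[(\bar y-1)(1-2i)\big],\qquad\dot y=1-(1+i)y-(1-2i)v^{-2}\dot v\,y .
\]
There is $v_0>0$ such that the disc $|y-(1+i)^{-1}|\le1/10$ is invariant while $0<v\le v_0$. On this disc the real part above is at least $1/4$. So $v$ climbs from arbitrarily small values to $v_0$, and $F\asymp e^{-2/v}$.

(iii) Let $V=\frac12|ue^{iv}-x|^2$ and $\X=\{0\}$. The equations are $x=e^{iv}(u+\dot u)$ and $\dot v=\operatorname{Im}(\bar u\dot u)$. They hold for
\[
v=\log(2+t)+\mathrm{const},\qquad u=(1+t)^{-1/2}e^{i(t-v)},\qquad x=e^{it}A(t),
\]
where $A(t)=(1+t)^{-1/2}\big(1-\frac1{2+2t}+i\frac{1+t}{2+t}\big)$. This environment has order $3/2$, with $\gamma(t)=t+2\pi-e^{-t}$. We have $N\to0$, and $v$ can be made to vanish at any given time. Yet $v\to\infty$.

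(iv) Let $V=\frac12(x\cdot w)^2$ and $x=(\cos\log(1+t),\sin\log(1+t))$. Then $x\circ\gamma=x$ for $\gamma(t)=e^{2\pi}(1+t)-1$. The components of $w$ in the rotating frame satisfy $\dot y_1=-y_1+y_2/(1+t)$, and $\frac d{dt}|w|^2=-2y_1^2$. Start at $t_0=3$ with $y=(0,\eps)$. Then $y_1\to0$, and Young's inequality gives $\int y_1^2\le\eps^2/4$. Hence $|w|^2\ge\eps^2/2$, and $w$ turns forever.
\end{proof}

\section{Conclusions}\label{concl}
For analytic losses, recurrence restores to on-line learning the monotonicity of batch learning, up to a constant factor. Below a threshold of the error it also gives what was sought in~\cite{BBG}: finite environmental energy, convergence of the weights, and vanishing loss on all patterns. The results do not say that every trajectory reaches this threshold, since learning can stall on a plateau. The constants are not explicit, and we have not treated discrete time or the borderline case $\theta^2=\mu L$. It would be of interest to estimate the forgetting constant in terms of the depth and width of a network.

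\appendix
\section{Construction of the potentials}
We use four known results.
\begin{enumerate}
\item[(T1)] \emph{Lipschitz stratification} (\cite[Theorem~1.3.5]{HY}, in the form given by \cite[Proposition~1.5]{Par88}; see also~\cite{Par94,NV}). Let $\Gamma$ run through a definable family of compact $m$-dimensional sets. There is a definable family of filtrations by closed sets $\emptyset\ne\Gamma_0\subset\dots\subset\Gamma_m=\Gamma$, where $S_k=\Gamma_k\setminus\Gamma_{k-1}$ is empty or a $C^1$ manifold of dimension $k$, with the following property. Call a vector field \emph{stratified} if it is tangent to every $S_k$. If $\Gamma_{k-1}\subset\Sigma\subset\Gamma_k$, a stratified Lipschitz field on $\Sigma$ extends to one on $\Gamma$, and the Lipschitz constant grows by a factor that is bounded over the family.
\item[(T2)] \emph{Quasi-convex decomposition}~\cite{KP}. Each $S_k$ is the union of a bounded number of \emph{pieces}. Any two points $q,q'$ of a piece are joined within it by a piecewise $C^1$ arc of length at most $C|q-q'|$.
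\item[(T3)] \emph{Preparation}~\cite{LR,Par94}. Given finitely many definable sets and functions of $(x,y)\in\R^n\times\R$, there is a compatible decomposition into $C^1$ cells with the following property. On each cell that is not a graph over its base, there is a definable $C^1$ function $\vartheta(x)\ne y$ such that each given function has the form $m_0\,G(m_1,\dots,m_j)$. The $m_i$ are \emph{monomials} $g(x)|y-\vartheta(x)|^\beta$, with $\beta\in\mathbb Q$ and $g$ definable, $C^1$ and of constant sign. The monomials $m_1,\dots,m_j$ are bounded, and $G$ is analytic and positive near the closure of their range.
\item[(T4)] \emph{Whitney extension}~\cite{Gla}. Let $e$ be an $\eta$-Lipschitz vector field on a subset of $\R^n$, with $|e(q)\cdot(q'-q)|\le\eta|q'-q|^2$. There is $u\in C^1(\R^n)$ with $u=0$ and $\nabla u=e$ on that set, and $\Lip\nabla u\le C\eta$.
\end{enumerate}

For $q\in S_k$, let $T_q$ be the tangent space of $S_k$ and $P_q$ the orthogonal projection onto it. Put $d_k=\dist(\cdot,\Gamma_k)$ and $d_{-1}=1$. By (T1), for $v\in T_q$ there is a stratified field $Y$, vanishing on $\Gamma_{k-1}$, with
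\begin{equation}\label{A1}
Y(q)=v,\qquad\Lip Y\le C|v|/d_{k-1}(q).
\end{equation}
Since $P_{q'}^\perp v=P_{q'}^\perp(Y(q)-Y(q'))$, it follows that
\begin{equation}\label{A2}
\|P_q-P_{q'}\|\le C|q-q'|/d_{k-1}(q)\qquad(q,q'\in S_k).
\end{equation}
Let $p\in S_k$, and let $q,q'$ lie in one piece of $S_k$, within distance $r$ of $p$. Integrating~\eqref{A2} along an arc from (T2) gives
\begin{equation}\label{A3}
|P_p^\perp(q'-q)|\le Cr^2/d_{k-1}(p).
\end{equation}

\begin{lemma}\label{whitney}
Let $A\subset S_k$ be a piece and $\Sigma$ any set. Let $e$ be an $\eta$-Lipschitz field on $A\cup\Sigma$, normal to $S_k$ on $A$ and zero on $\Sigma$. Then $e$ is the restriction of a gradient $\nabla u$ with $\Lip\nabla u\le C\eta$. If $|e|\le\eta\eps$, we can also have $|u|\le C\eta\eps^2$ and $|\nabla u|\le C\eta\eps$.
\end{lemma}
\begin{proof}
We check (T4). If $q\in\Sigma$ there is nothing to prove. If $q'\in\Sigma$, then $|e(q)|\le\eta|q-q'|$. If $q,q'\in A$ are joined by the arc $\gamma$ of (T2), then $e(q)\cdot(q'-q)=\int(e(q)-e(\gamma))\cdot\gamma'=O(\eta|q-q'|^2)$. For the last claim, cut $u$ off smoothly at distance of order $\eps$ from $A\cup\Sigma$.
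\end{proof}

Below, $\Gamma\subset\R^{m+1}$ is always a union of graphs over $\Omega$ of finitely many Lipschitz definable functions, one of which is $0$. For almost every $w$, $\Gamma$ is a smooth graph near each point $(w,f(w))$, that point lies in $S_m$, and the normal there is $\nu_f=(-\nabla f(w),1)$. We call such $w$ \emph{generic}.

\begin{proof}[Proof of Lemma~\ref{slow}]
Let $\Gamma$ be the union of the graphs of $0$ and of the members of $\F_0$. Let $\pi$ be the projection to $\R^m$. Put $K_k=\pi\Gamma_k$ and $d_k(w)=d_k(w,0)$. The last component of a stratified Lipschitz field $Y$ vanishes at generic points of $\Omega\times\{0\}$, and hence on all of it. For generic $w$,
\begin{equation}\label{A4}
|\nabla f(w)\cdot\pi Y(w,0)|=|\nu_f\cdot(Y(w,f(w))-Y(w,0))|\le C\Lip Y\,|f(w)| .
\end{equation}
With~\eqref{A1} this proves (iii). Stratified fields vanish on $\Gamma_0$. So if $\nabla\phi$ is stratified and $\eta$-Lipschitz, then $\phi(\cdot,0)$ is $C\eta$-slow.

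Suppose that $\nabla\phi$ is $\eta$-Lipschitz and is stratified on $\Sigma$, where $\Gamma_{k-1}\subset\Sigma\subset\Gamma_k$. Then $e(q)=P_q^\perp\nabla\phi(q)$ is $C\eta$-Lipschitz on $\Gamma_k$. This is clear for $k=0$. For $k>0$, extend $\nabla\phi$ from $\Gamma_{k-1}$ to a stratified field $Y$. We have $e=P^\perp(\nabla\phi-Y)$ and $|\nabla\phi-Y|\le C\eta d_{k-1}$, so~\eqref{A2} applies. Subtracting the function of Lemma~\ref{whitney} makes $\nabla\phi$ stratified on one more piece and does not change it on $\Sigma$. After a bounded number of steps it is stratified on $\Gamma$.

For (i), start from $\phi=v\cdot w$, $\Sigma=\emptyset$ and $\eta=1/\eps$, and use the bounded corrections.

For (ii), consider the points $q\in S_k$ at distance less than $r$ from $(w,0)$. By~\eqref{A1}, the last component of $\tilde v\in T_q$ is at most $Cr|\tilde v|/d_{k-1}(w)\le|\tilde v|/2$. So $\pi$ is an immersion of $S_k$ at these points. As $\dim K_k\le k$, we can choose $q$ so that $K_k$ is a $C^1$ manifold near $p=\pi q$, with tangent space $\pi T_q$. Lift $v$ to $\tilde v\in T_q$. Start from $\Sigma=\Gamma_{k-1}\cup\{q\}$ and a bump function $\phi$ supported within distance $d_{k-1}(q)/2$ of $q$, with $\nabla\phi(q)=\tilde v$ and $\Lip\nabla\phi\le C/d_{k-1}(q)$.
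\end{proof}

We turn to Theorem~\ref{potential}. Add the coordinate functions to $\F$. Let $\Gamma$ be the union of the graphs of the members of $\F$ and of the constants $0$, $1$, $s$ and $\omega s^\alpha$. It depends on $b=(a,\omega,s)$. We let $b$ move with velocity $\zeta=\Lambda s\,\partial_s$, and seek a gradient field that follows the resulting motion of $\Gamma$. Properties (T1) and (T2) are invariant under dilations, and so are the notions defined below. Once $b$ is fixed we may therefore choose the unit of length so that $\Gamma$ has diameter at most $1$.

On the set of balls $B=(q,r)\in\R^{m+1}\times(0,\infty)$ we use the metric of~\cite{BoS},
\[
D(B,B')=\log\frac{\big(|q-q'|+\max(r,r')\big)^2}{rr'} .
\]
A \emph{rate function} is a function $\lambda$ on balls that is $C$-Lipschitz for $D$, bounded by $C\Lambda$, and equal to a constant $\lambda_0$ for $r\ge1$.

\begin{lemma}\label{reference}
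To each rate function one can associate $\Psi_\lambda\in C^1(\R^{m+1})$ with the following properties.
\begin{enumerate}
\item[i.] Let $X=\nabla(\Psi_\lambda+u)$ with $\Lip\nabla u\le C$; we call such a field \emph{adapted} to $\lambda$. Then $X$ is $C\Lambda$-Lipschitz on $\Gamma$. For $q,q'\in\Gamma$ and $r\ge|q-q'|$ there is a stratified $C$-Lipschitz field $Y$ with
\begin{equation}\label{A5}
X(q')-X(q)=\lambda(q,r)(q'-q)+Y(q')+O(r).
\end{equation}
\item[ii.] Let $\Delta:\R^{m+1}\to[0,1]$ be $2$-Lipschitz. If $\lambda=\lambda'$ on all balls with $r\ge\Delta(q)$, then $|\nabla\Psi_\lambda-\nabla\Psi_{\lambda'}|\le C\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_\eps$ be the dilates of a smooth kernel that reproduces quadratic polynomials, supported in the open ball of radius $\eps/4$. For $\eps=1,\frac12,\frac14,\dots$ put $\psi_\eps(y)=\frac12d_k(y)^2$, where $k\ge0$ is the least index with $d_k(y)\le2\eps$. Put $\psi_\eps(y)=0$ if there is none. Define
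\[
\lambda_\eps=\chi_\eps*\lambda(\cdot,\eps),\qquad g_\eps=\lambda_{\eps/2}-\lambda_\eps,\qquad\Psi_\eps=g_\eps\,(\chi_\eps*\psi_\eps),\qquad\Psi_\lambda=\frac{\lambda_0}2|y|^2+\sum_\eps\Psi_\eps .
\]
For $j\le3$ we have $|\nabla^jg_\eps|\le C\eps^{-j}$ and $|\nabla^j\Psi_\eps|\le C\eps^{2-j}$. In (ii), the terms with $\eps>4\Delta(y)$ agree near $y$, and the claim follows.

For (i), fix $q\in\Gamma$. Say that $\eps$ has \emph{type $k$} if $d_k(q)\le\eps\le d_{k-1}(q)/8$. All but a bounded number of scales have a type. Let $\eps$ have type $k$, and let $p=p_k$ be a point of $\Gamma_k$ nearest to $q$. Then $p\in S_k$ and $d_{k-1}(p)\ge\frac78d_{k-1}(q)$. For $|y-q|\le\eps$ we have $\psi_\eps(y)=\frac12d_k(y)^2$, and we claim that
\[
d_k(y)=|P_p^\perp(y-p)|+O(\beta_\eps\eps),\qquad\beta_\eps=\frac\eps{d_{k-1}(q)}+\sum_{\dist(p,A)\le4\eps}\frac{\dist(p,A)}\eps ,
\]
where $A$ runs over the pieces of $S_k$.

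For the upper bound, take $v=P_p(y-p)$ in~\eqref{A1} and follow the field from $p$ for unit time. The orbit stays in $S_k$ and ends at $p+v+O(\eps^2/d_{k-1})$. For the lower bound, let $y'\in\Gamma_k$ be nearest to $y$. Then $|y'-p|\le4\eps$, so $y'$ lies in one of the pieces $A$ in the sum. Compare $y'$, by~\eqref{A3}, with points of $A$ that are almost nearest to $p$. This gives $|P_p^\perp(y'-p)|\le\dist(p,A)+C\eps^2/d_{k-1}$, and the claim follows.

Since $\chi_\eps$ reproduces quadratics,
\[
\nabla^2\Psi_\eps(q)=g_\eps(q)P_p^\perp+O\big(\beta_\eps+d_k(q)/\eps\big).
\]
Over the scales of type $k$ these errors form a bounded number of geometric series with bounded sums. We may assume $r\le1$. Expand $\nabla\Psi_\eps$ to first order for $\eps>r$, and use $|\nabla\Psi_\eps|\le C\eps$ for $\eps\le r$. We obtain
\[
X(q')-X(q)=\lambda(q,r)(q'-q)-\sum_kv_k+O(r),\qquad v_k=G_kP_{p_k}(q'-q),
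\]
where $G_k$ is the sum of $g_\eps(q)$ over the scales $\eps>r$ of type $k$. This sum telescopes, so $|G_k|\le C\Lambda$. The Lipschitz bound follows.

The scales in $G_k$ are at least $\max(r,d_k(q))$, and their sum is at most $d_{k-1}(q)$. Hence $|G_k|\,(r+d_k(q))\le Cd_{k-1}(q)$. So the field $Y_k$ of~\eqref{A1} with $Y_k(p_k)=v_k$ is $C$-Lipschitz, and $Y_k(q')=v_k+O(r)$. Take $Y=-\sum Y_k$.
\end{proof}

It remains to choose the rates. We first solve the problem for a bounded number of balls at a time, in the spirit of the finiteness principles for Lipschitz selections~\cite{FS}.

Fix a $C^1$ cell decomposition of the space of pairs $(b,q)$, compatible with the families of graphs and of sets $S_k$. If $q\in\Gamma$ and $(\zeta,\xi)$ is tangent to the cell at $(b,q)$, put $n(q)=P_q^\perp\xi$. This \emph{normal velocity} does not depend on $\xi$, because the fiber of the cell lies in one $S_k$. The proof of Lemma~\ref{game} will show that such a $\xi$ exists.

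A \emph{motion} of a ball $B=(q,r)$ with $q\in\Gamma$ is a pair $(\xi,\ell)\in\R^{m+1}\times\R$: the velocity of the center and the logarithmic velocity of the radius. Fix a constant $C$. Motions of $B$ and $B'$ are \emph{compatible} if $|\ell-\ell'|\le C(1+D(B,B'))$ and, for either order of the two balls,
\[
|\xi'-\xi-\ell(q'-q)|\le Cr\qquad\text{whenever }r\ge\max(r',|q-q'|).
\]
A motion is \emph{good of order $0$} if $|P_q^\perp\xi-n(q)|\le Cr$ and $|\ell|\le C\Lambda$. It is \emph{good of order $i+1$} if, in addition, any two further balls centered on $\Gamma$ can be given motions that are good of order $i$, so that the three motions are pairwise compatible.

Three properties follow directly by induction on $i$. Order $i+1$ implies order $i$. The good motions of a given ball form a convex set. Finally:
\begin{enumerate}
\item[(G)] A motion stays good of the same order, with a larger constant, if we add $O(1)$ to $\ell$, or add to $\xi$ either $O(r)$ or the value at $q$ of a stratified $C$-Lipschitz field. By~\eqref{A1}, the latter includes all vectors of $T_q$ of length $O(d_{k-1}(q))$, for $q\in S_k$.
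\end{enumerate}
For the last case one adds the same field to all the motions in the definition.

\begin{lemma}\label{game}
For each $i$ there are a constant $C$ and finitely many positive definable functions $b_j(a,\omega)$ such that, if $1\le\Lambda\le\min_j|\log(s/b_j)|$, every ball centered on $\Gamma$ has a motion that is good of order $i$.
\end{lemma}
\begin{proof}
A \emph{gauge} on $\R^n$ is a decomposition into definable $C^1$ cells, each carrying finitely many positive definable $C^1$ functions $g$. A vector $\xi$ has \emph{size at most $R$} if it is tangent to its cell and
\[
|\partial_\xi\log g|\le R\min(\Lambda,1+|\log g|)
\]
for the functions of that cell.

For each gauge on $\R^n\times\R$ there is a gauge on $\R^n$ such that every vector of size $R$ lifts, at every point above its base point, to a vector of size $CR$. To see this, prepare the functions by (T3). On graph cells we pull them back to the base. On the other cells it suffices to control the monomials. Indeed $t(1+|\log t|)$ is bounded for bounded $t>0$, so the factors $G$ then have logarithmic derivative $O(R)$. Write each nonzero monomial with $\beta\ne0$ as $\pm(|y-\vartheta|/g_j(x))^\beta$. Put into the base gauge all ratios $g_j/g_{j'}$ and the absolute values of the nonzero monomials with $\beta=0$. At a given point let $g_*$ be the $g_j$ nearest to $|y-\vartheta|$ on the logarithmic scale, and lift so that $|y-\vartheta|/g_*$ is stationary. The bound follows from $|\log(g_*/g_j)|\le2|\log(|y-\vartheta|/g_j)|$. If there is no $g_j$, any lift will do.

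Next, for each $i$ there is a gauge on the space of $(b,q,r)$ such that every vector $(\zeta,\xi,\ell r)$ of bounded size defines a motion good of order $i$. For $i=0$, use the fixed cells and the function $r$. For the inductive step, consider the space of $(b,B,B',B'')$. Equip it with the three copies of the gauge of order $i$ and with the ratios of the radii. For each ordered pair of balls add the functions $2+(q'-q)_j/r$, on the set where $|q-q'|\le r$. Vectors of bounded size then give pairwise compatible motions. Eliminate the coordinates of $B'$ and $B''$ one at a time by the lifting property, and join the result with the gauge of order $0$.

Eliminating $(q,r)$ as well leaves a gauge on the space of $b=(a,\omega,s)$. Prepare it in $s$. Take as critical levels the functions $g_j$, $|\vartheta|$ and the absolute values of the functions defining the graph cells, each replaced by $1$ where it is zero or undefined. Under the hypothesis of the lemma, $b$ is not in a graph cell. If $|\vartheta|\ge e^\Lambda s$, then $\partial_\zeta\log|s-\vartheta|=O(1)$. Otherwise $|\vartheta|\le e^{-\Lambda}s$. Then this derivative is $O(\Lambda)$, while $|\log(|s-\vartheta|/g_j)|\ge\Lambda-1$. In both cases $\zeta$ has bounded size, and we lift it.
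\end{proof}

\begin{lemma}\label{field}
Assume the hypothesis of Lemma~\ref{game}, with $i$ larger than twice the number of pieces. Then there are a rate function $\lambda$ and an adapted field $X$ with $P_q^\perp X(q)=n(q)$ for all $q\in\Gamma$.
\end{lemma}
\begin{proof}
Given $X$ and $\lambda$, call a ball $(q,r)$ good if the motion $(X(q),\lambda(q,r))$ is good. By~\eqref{A5} and (G):
\begin{enumerate}
\item[(S)] If $(q,r)$ is good, $q'\in\Gamma$ and $|q-q'|\le r$, then $(q',r)$ is good of order one less.
\end{enumerate}
We treat the pieces one at a time, in order of increasing $k$. Let $\Sigma$ be the union of those already treated, and put $\Delta=\min(1,2\dist(\cdot,\Sigma))$. We maintain the following property: \emph{all balls $(q,r)$ with $q\in\Gamma$ and $\Delta(q)\le r\le1$ are good.} Each step lowers the order by two and enlarges the constants. The property implies
\[
|e|\le C\Delta,\qquad\text{where }e(q)=P_q^\perp X(q)-n(q),
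\]
which is the assertion once $\Sigma=\Gamma$. For $\Sigma=\emptyset$, take a good motion $(\xi_0,\lambda_0)$ of a ball $(q_0,1)$. Put $\lambda=\lambda_0$ and $X(y)=\xi_0+\lambda_0(y-q_0)$, and use (S).

Let $A\subset S_k$ be the next piece. Note that $\Delta\le2d_{k-1}$.

\emph{Step 1: new rates.} Call a ball \emph{old} if $r\ge\Delta(q)$, whatever its center, and \emph{new} if $q\in A$ and $r<\Delta(q)$. For an old ball put $I(B)=\{\lambda(B)\}$. For a new ball let $I(B)$ be the set of $\ell$ such that $(X(q)-e(q),\ell)$ is good of order one less, with a sufficiently large constant. This set is an interval. We claim that for any two of these balls there are $\ell\in I(B)$ and $\ell'\in I(B')$ with
\begin{equation}\label{A6}
|\ell-\ell'|\le C(1+D(B,B')).
\end{equation}

Suppose first that both are new, that $\Delta(q')\le\Delta(q)$ and that $|q-q'|\le\Delta(q)/4$. The good ball $(q,\Delta(q))$ provides compatible good motions $(\xi,\ell)$ of $B$ and $(\xi',\ell')$ of $B'$. By~\eqref{A5}, the vector $X(q')-e(q')-\xi'-Y(q')$ is $O(\Delta(q'))$. Its normal part is $O(r')$. Hence $\ell'\in I(B')$ by (G). In the same way $\ell\in I(B)$, and~\eqref{A6} holds. The case $B'=B$ shows that for every new ball there is $\ell\in I(B)$ with
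\[
|\ell-\lambda(B)|\le C\big(1+\log(\Delta(q)/r)\big).
\]
In the remaining cases, whenever one of the balls, say $B$, is new, we have $|q-q'|+r'\ge\Delta(q)/4$. Thus $\log(\Delta(q)/r)\le C+D(B,B')$, and~\eqref{A6} follows because $\lambda$ is Lipschitz.

Define $\lambda^*(B)=\inf_{B'}\big[\sup I(B')+CD(B,B')\big]$, where $B'$ runs over the old and new balls, and truncate it at $\pm C\Lambda$. This function is Lipschitz. By~\eqref{A6}, it lies within a constant $C_2$ of $I(B)$ on old and new balls. Put
\[
\lambda^+=\lambda+\operatorname{sign}(\lambda^*-\lambda)\,\big(|\lambda^*-\lambda|-C_2\big)_+ .
\]
This is a rate function. It equals $\lambda$ on old balls and lies within $2C_2$ of $I(B)$ on new ones. The field $X^+=X+\nabla(\Psi_{\lambda^+}-\Psi_\lambda)$ is adapted to $\lambda^+$. By Lemma~\ref{reference}(ii), $X^+=X+O(\Delta)$.

\emph{Step 2: correction of the normal velocity.} We claim that $e^+=P^\perp X^+-n$ is $C$-Lipschitz on $A\cup\Sigma$. Since $|e^+|\le C\Delta$, it suffices to consider $q,q'\in A$ with $0<r=|q-q'|\le\Delta(q)$. The good ball $(q,\Delta(q))$ provides compatible good motions $(\xi,\ell)$ of $(q,r)$ and $(\xi',\ell')$ of $(q',r)$. Put $v=X^+(q)-\xi$ and $v'=X^+(q')-\xi'$. Then
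\[
|v|\le C\Delta(q),\qquad e^+(q)=P_q^\perp v+O(r),\qquad e^+(q')=P_{q'}^\perp v'+O(r).
\]
By compatibility and~\eqref{A5},
\[
v'-v=(\lambda^+(q,r)-\ell)(q'-q)+Y(q')+O(r),\qquad|\lambda^+(q,r)-\ell|\le C\Big(1+\log\frac{\Delta(q)}r\Big).
\]
By~\eqref{A2} and~\eqref{A3}, $|P_{q'}^\perp(q'-q)|\le Cr^2/\Delta(q)$ and $(P_q-P_{q'})v=O(r)$. Hence $e^+(q')-e^+(q)=O(r)$, as claimed.

Let $u$ be given by Lemma~\ref{whitney} for $e^+$. We replace $(X,\lambda)$ by $(X^+-\nabla u,\lambda^+)$. The field has changed by $O(\Delta)$ on $\Gamma$, so the balls that were covered by our property remain good. At $q\in A$ the new field differs from $X(q)-e(q)$ by a tangent vector of length $O(\Delta(q))$. So the new balls are good by (G). Thus all balls of radius at most $1$ centered on $A$ are good, and (S) restores the property for $\Sigma\cup A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{potential}]
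Take $X$ and $\lambda$ from Lemma~\ref{field}, and return to the original unit of length. For generic $w$, the number $\nu_f\cdot X(w,f(w))$ is the derivative $\partial_\zeta f$, by the definition of $n$. It equals $\Lambda s$ for $f=s$, it equals $\alpha\Lambda\rho$ for $f=\rho$, and it vanishes for all the other graphs. In particular the last component of $X$ vanishes on $\Omega\times\{0\}$.

Let $\Phi$ be the restriction of the potential of $X$ to $\Omega\times\{0\}$. Then $\Lip\nabla\Phi\le C\Lambda$. Apply~\eqref{A5} with $q=(w',0)$ and $q'=(w,f(w))$, and take the scalar product with $\nu_f$. The term $Y(q')$ drops out, and
\[
\partial_\zeta f+\nabla f(w)\cdot\nabla\Phi(w')=\lambda(q,r)\big(f(w)+\nabla f(w)\cdot(w'-w)\big)+O(r).
\]
For the three positive constant functions, with $w'=w$, this gives
\[
\lambda(q,s)=\Lambda+O(1),\qquad\lambda(q,\rho)=\alpha\Lambda+O(1),\qquad\lambda(q,1)=O(1)
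\]
on $\Omega\times\{0\}$. Since $\lambda$ is Lipschitz in $\log r$, we obtain~\eqref{euler} at generic points, and by continuity at all regular points. It holds also for $(\sigma,\lambda)=(1,0)$. Applied to the coordinate functions, this last case gives $|\nabla\Phi|\le C$.
\end{proof}

\end{document}
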